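# A divergence without smoothing: breakdown point one half, and full efficiency in regular models with light-tailed log density

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A family of divergences between probability densities is constructed, indexed by a constant α. Like the density power divergence, each member is minimised without nonparametric smoothing, and depends on neither the model nor the sample size. The estimator is affine equivariant. It has breakdown point one half in every model, in the sense that a smaller contamination cannot drive the fitted density towards singularity with the true one.

Suppose also that the model is regular and that the log density of an observation has tails which are light relative to α. Then, almost surely, the estimator eventually equals the consistent maximum likelihood estimator, and so is fully efficient with α fixed. The tail condition holds for every log-concave density on $R^p$ when $\alpha<(p+1)^{-1/2}$, and for any $t$ density when α is small enough. Under the same condition we bound the contamination bias by $O\{\epsilon\log(1/\epsilon)\}$ in smooth models, and give a finite-sample bound for Vapnik–Chervonenkis models.

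Some restriction is unavoidable. A smooth divergence of this type that is fully efficient at every step density has breakdown point zero at the uniform density.

*Some key words:* Asymptotic efficiency; Breakdown point; Density power divergence; Excess mass; Maximum likelihood; Non-kernel divergence.

## 1. INTRODUCTION

Robust density-based estimation has offered a choice between two kinds of divergence. The Hellinger distance and related disparities give full efficiency at the model (Beran, 1977; Lindsay, 1994), but with continuous data they require a density estimate. Basu, Harris, Hjort & Jones (1998) removed this requirement with the density power divergence

$$d_\alpha(g,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)gf^\alpha+\frac1\alpha g^{1+\alpha}\Big\}.$$

Their criterion uses the data only through the values $f(X_i)$. In exchange, robustness must be bought with efficiency. In the normal location-scale model the efficiency is below one for each $\alpha>0$, and their breakdown point, $\alpha/(1+\alpha)^{3/2}$, never exceeds 0.385.

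Such divergences are now called non-kernel, or decomposable. Further families and characterisations are given by Jones, Hjort, Harris & Basu (2001), Fujisawa & Eguchi (2008), Kanamori & Fujisawa (2014) and Jana & Basu (2019). Roy, Sarkar, Ghosh & Basu (2023) bound the breakdown point of $d_\alpha$ below by $\alpha/(1+\alpha)$, under conditions on the contaminating densities. Roy, Basu, Ghosh & Basu (2026) optimise the trade-off between variance and breakdown within a wide class of divergences. To our knowledge, no non-kernel divergence has been shown to combine full efficiency with breakdown point one half.

This paper constructs one. The Kullback–Leibler divergence is a difference between the means of two curves, one of which lies below the other. Any monotone measure of location can replace the mean. We choose one that has the breakdown point of the median but is exactly the mean when the tails are light. The divergence and breakdown properties then hold without assumptions, while efficiency needs a condition on the tails of the log density. We also prove that no smooth non-kernel divergence has both properties at all densities.

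Efficiency and robustness have been combined by other means. Gervini & Yohai (2002) and Gervini (2003) adaptively reweight an initial estimator in particular models, and Biswas, Roy, Majumder & Basu (2015) use weighted score equations. The ρ-estimators of Baraud, Birgé & Sart (2017) need neither smoothing nor our tail condition, and agree asymptotically with maximum likelihood in regular cases. They solve a minimax problem over pairs of densities, so the value given to one density depends on the rest of the model.

Our ingredients also have precedents. Robust summaries of the individual losses underlie trimmed likelihood (Hadi & Luceño, 1997; Müller & Neykov, 2003) and robust risk minimisation, which can be efficient when tuned with the sample size (Minsker, 2020). Excess mass is due to Hartigan (1987) and Müller & Sawitzki (1991). Schervish (1989) represented proper scores as mixtures of threshold scores.

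Section 2 defines the divergence and proves its main properties. Particular families and regression are treated in §3, and the converse in §4. Section 5 contains concluding remarks.

## 2. THE CAPPED DIVERGENCE AND RELATED INFERENCE

### 2·1. Excess mass and the density power divergence

Densities are finite nonnegative functions, taken with respect to a σ-finite measure λ, so that discrete models are included. The distribution with density $g$ is $G$, the empirical distribution of a sample from it is $G_n$, and $P$ is an arbitrary distribution. Write $\ell_f=-\log f$, and let $\tau(f,g)=\int(g-f)_+\,d\lambda$ be the total variation distance. Throughout, a level $c>0$ and a real number $t$ are linked by $c=e^{-t}$. Put

$$A_f(t)=\{f>c\}=\{\ell_f<t\},\qquad v_f(t)=c\,\lambda\{A_f(t)\},\qquad S_{P,f}(t)=P\{A_f(t)\}-v_f(t).\tag{2.1}$$

By Fubini's theorem $\int v_f\,dt=1$. Also $0\le v_f\le1$, and $v_f(t)\to0$ as $|t|\to\infty$ by dominated convergence. The excess mass curve $S_{P,f}$ involves $P$ only through the distribution of $f(X)$, so $G_n$ can be substituted for $P$ directly.

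When $P=G$ and $f=g$ the curve becomes

$$F_g(t)=\int(g-c)_+\,d\lambda=\mathrm{pr}(Y\le t),\qquad Y=\ell_g(X)+Z,\tag{2.2}$$

where $X$ has density $g$ and $Z$ is an independent standard exponential variable. The density of $Y$ is $v_g$. The curve of any other $f$ lies lower, since

$$\Gamma(t)\equiv F_g(t)-S_{G,f}(t)=\int_{A_f(t)\triangle A_g(t)}|g-c|\,d\lambda.\tag{2.3}$$

In particular $0\le\Gamma\le2\tau(f,g)$. Integrating first over $c$ between $f(x)$ and $g(x)$ gives

$$(1+\alpha)\int\Gamma(t)e^{-\alpha t}\,dt=d_\alpha(g,f)\qquad(\alpha\ge0),\tag{2.4}$$

where $d_0$ is the Kullback–Leibler divergence. Finally, if $\ell_f$ is $P$-integrable, then

$$\int\{S_{P,f}(m+s)-1(s>0)\}\,ds=m-1-\int\ell_f\,dP.\tag{2.5}$$

Maximum likelihood therefore minimises the root $m$ of (2.5). By (2.4), the density power divergence attaches fixed unequal weights to the levels. We shall leave the integrand of (2.5) unchanged except where it is too large.

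### 2·2. The minimum capped divergence estimator

Fix $0<\alpha<1$ and let $b(s)=\exp(1-\alpha|s|)$. Define

$$\Phi_s(x)=\begin{cases}x,&|x|\le b(s),\\ \mathrm{sign}(x)\{2b(s)-b(s)^2/|x|\},&|x|>b(s).\end{cases}\tag{2.6}$$

This is odd and strictly increasing in $x$, and

$$|\Phi_s|\le2b(s),\qquad\Phi_s'(x)=\min\{1,b(s)^2/x^2\},\qquad|\Phi_s-\Phi_u|\le2|b(s)-b(u)|.$$

For a bounded measurable curve $S$ put

$$\Lambda[S](m)=\int\Phi_s\{S(m+s)-1(s>0)\}\,ds.\tag{2.7}$$

Write $\Lambda_{P,f}=\Lambda[S_{P,f}]$ and $\Lambda_g=\Lambda[F_g]$. The criterion and the *capped divergence* are

$$H(P,f)=\inf\{m:\Lambda_{P,f}(m)\ge0\},\qquad D_\alpha(g,f)=H(G,f)-H(G,g),\tag{2.8}$$

with $\inf\emptyset=\infty$. The estimator minimises $H(G_n,f)$ over the model.

We record some properties of (2.7). It is monotone in $S$. It is continuous in $m$, as is seen by substituting $t=m+s$ and using dominated convergence. Two curves that differ by at most $\Delta\le1$ give values that differ by at most

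$$\omega(\Delta)=\int\min\{\Delta,4b(s)\}\,ds=\frac{2\Delta}{\alpha}\Big(2+\log\frac4\Delta\Big).\tag{2.9}$$

A constant curve $S=a$ gives the value

$$L(a)=\int_0^\infty\{\Phi_s(a)-\Phi_s(1-a)\}\,ds.$$

Here $L$ is strictly increasing, $L(1/2)=0$ and $L(1)=-L(0)\ge1/\alpha$. If $S(t)\to a$ as $t\to\infty$, then $\Lambda[S](m)\to L(a)$ as $m\to\infty$, and likewise at $-\infty$.

Since $S_{P,f}(-\infty)=0$, we always have $H(P,f)>-\infty$. By continuity, if $m=H(P,f)\le H(P,g)<\infty$, then

$$\Lambda_{P,f}(m)=0\ge\Lambda_{P,g}(m).\tag{2.10}$$

THEOREM 2·1. *For all densities $g$ and $f$, the number $m_g=H(G,g)$ is finite and $0\le D_\alpha(g,f)\le\infty$, with $D_\alpha(g,f)=0$ if and only if $f=g$ almost everywhere. For Lebesgue measure on $R^p$, the divergence is invariant and the estimator equivariant under nonsingular affine transformations.*

*Proof.* Because $F_g$ is a distribution function, $\Lambda_g$ increases strictly from $L(0)<0$ to $L(1)>0$, and $m_g$ is its only root. If $f$ is not equal to $g$ almost everywhere, (2.4) shows that $\Gamma>0$ on a set of positive measure. Then $\Lambda_{G,f}(m)<\Lambda_g(m)\le0$ for all $m\le m_g$, and continuity gives $H(G,f)>m_g$.

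An affine transformation with Jacobian determinant $j$ translates every curve (2.1) by $\log|j|$, and so adds this constant to every value of $H$. □

Multiplying λ by a constant, and dividing all densities by it, translates the curves in the same way. We call this rescaling.

### 2·3. Breakdown and continuity

Let $B_g(\Delta)$ be the supremum of $\tau(f,g)$ over all densities $f$ and distributions $P$ such that

$$H(P,f)\le H(P,g),\qquad|P(A)-G(A)|\le\Delta\ \text{ for all sets }A=A_f(t),\ A_g(t).$$

The second requirement holds with $\Delta=\epsilon$ when $P=(1-\epsilon)G+\epsilon Q$, whatever the distribution $Q$. Thus $B_g(\epsilon)$ bounds the bias simultaneously in all models containing $g$. Breakdown means that $B_g(\epsilon)=1$.

To describe the tails of the log density, put

$$K_g(m)=\sup_s|F_g(m+s)-1(s>0)|/b(s).\tag{2.11}$$

We call $g$ *α-light* if $Y$ has a finite mean and $K_g(EY)<1$. In that case the cap is inactive at $m=EY$, so $m_g=EY$. Treating separately the arguments of $F_g$ between $m$ and $m_g$, we obtain

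$$K_g(m)\le e^{\alpha|m-m_g|}\max\{K_g(m_g),e^{-1}\}.\tag{2.12}$$

THEOREM 2·2. *Let $g$ be any density. Then*

(i) *$B_g(\Delta)<1$ for every $\Delta<1/2$;*

(ii) *$B_g(\Delta)\to0$ as $\Delta\to0$;*

(iii) *if $g$ is α-light, $B_g(\Delta)^2\le128\,\omega(\Delta)$.*

The constant in (i) is the best possible for a translation invariant criterion on $R^p$. An equal mixture of $g$ and a distant translate is a contamination of each, and the criterion cannot strictly prefer both.

LEMMA 2·1. *For any $f$ and $g$ there is a function $\Gamma_0$ with $\int\Gamma_0\,dt\ge\tau(f,g)^2/8$ and*

$$0\le\Gamma_0\le\min(\Gamma,F_g),\qquad\Gamma_0(t)\le c\,\lambda\{A_g(t)\setminus A_f(t)\}\le v_g(t)\le1-F_g(t).$$

*Proof.* Let $f_*=\max(f,g/2)$ and $\Gamma_0(t)=\int(g-c)1(f_*\le c<g)\,d\lambda$. The upper bounds hold because $g-c\le c$ on the range of integration and $1-F_g(t)=\int\min(g,c)\,d\lambda$. By Fubini's theorem and the Cauchy–Schwarz inequality,

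$$\int\Gamma_0\,dt\ge\int_{g>0}\frac{(g-f_*)_+^2}{2g}\,d\lambda\ge\frac12\Big\{\int(g-f_*)_+\,d\lambda\Big\}^2.$$

Finally, $(g-f_*)_+\ge(g-f)_+/2$. □

*Proof of Theorem 2·2.* (i) We have $S_{P,g}\ge F_g-\Delta$ and $L(1-\Delta)>0$. Hence $H(P,g)\le m_1$ for a finite $m_1$ not depending on $P$.

Suppose that admissible pairs $(f_j,P_j)$ have $\tau(f_j,g)\to1$, that is, $\int\min(f_j,g)\,d\lambda\to0$. For $u\ge c$,

$$G(f_j>c)\le G(g>u)+(u/c)\int\min(f_j,g)\,d\lambda,$$

so $G\{A_{f_j}(t)\}\to0$ for each $t$. As $H(P_j,f_j)\le m_1$, (2.10) and dominated convergence give

$$0\le\int\Phi_s[\Delta+G\{A_{f_j}(m_1+s)\}-1(s>0)]\,ds\to L(\Delta)<0,$$

a contradiction.

(ii) Write $\omega=\omega(\Delta)$ and suppose that $\omega\le1/4$, which implies $\Delta<1/2$. At $m=H(P,f)$, (2.9) and (2.10) give

$$-\omega\le\Lambda_{G,f}(m)\le\Lambda_g(m)\le\omega.\tag{2.13}$$

This confines $m$ to a bounded interval. With $x(s)=F_g(m+s)-1(s>0)$, it also gives

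$$\int\big[\Phi_s\{x(s)\}-\Phi_s\{x(s)-\Gamma_0(m+s)\}\big]\,ds\le2\omega.\tag{2.14}$$

Both arguments of $\Phi_s$ lie in $[-1,1]$. Restricting the integral to $|s|\le R$ and using $\Gamma_0\le v_g$, we find

$$\tau(f,g)^2/8\le\mathrm{pr}(|Y-m|>R)+2\omega/\min\{1,b(R)^2\}.$$

Let $\Delta\to0$ and then $R\to\infty$.

(iii) The claim is trivial if $\omega>1/4$. Otherwise, by (2.12),

$$\Lambda_g'(m)=\int\Phi_s'\{x(s)\}v_g(m+s)\,ds\ge e^{-2\alpha|m-m_g|}$$

for almost every $m$. Integrating and using (2.13), at $m=H(P,f)$ we have

$$1-e^{-2\alpha|m-m_g|}\le2\alpha\omega.\tag{2.15}$$

Thus $K_g(m)\le\sqrt2$. Since $\Gamma_0(m+s)\le|x(s)|$, both arguments in (2.14) are at most $2\sqrt2\,b(s)$ in modulus, and $\Phi_s'\ge1/8$ between them. Lemma 2·1 now gives $\tau(f,g)^2/64\le2\omega$. □

### 2·4. Efficiency

Let $\{f_\theta:\theta\in\Omega\}$ be a parametric family, let $g=f_{\theta_0}$ with $\theta_0$ interior to Ω, and write $\ell_\theta=-\log f_\theta$. We make the following assumptions.

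A1: Almost surely $\Delta_n\to0$, where $\Delta_n$ is the supremum of $|G_n(A)-G(A)|$ over the level sets $A=\{f_\theta>c\}$.

A2: For each $x$, $f_\theta(x)$ is continuous in θ near $\theta_0$, and $\tau(f_\theta,g)\to0$ if and only if $\theta\to\theta_0$.

A3: The density $g$ is α-light.

A4: For some $\beta\in(\alpha,1)$ and some neighbourhood $U$ of $\theta_0$,

$$E\sup_{\theta\in U}e^{\beta|\ell_\theta(X)|}<\infty,\qquad\sup_{\theta\in U}\int(f_\theta^{1+\beta}+f_\theta^{1-\beta})\,d\lambda<\infty.$$

Assumption A1 holds when the level sets form a Vapnik–Chervonenkis class. The parameter space need not be compact, and the likelihood may be unbounded.

THEOREM 2·3. *Under A1–A4 there is a closed ball $U_0$ about $\theta_0$ such that, almost surely for all large $n$,*

(i) *$H(G_n,f_\theta)=1-n^{-1}\sum_i\log f_\theta(X_i)$ for every $\theta\in U_0$;*

(ii) *the minimisers of $H(G_n,f_\theta)$ over the whole of Ω are exactly the maximisers of the likelihood over $U_0$.*

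*These minimisers $\hat\theta_n$ converge to $\theta_0$ almost surely. In particular, under the classical regularity conditions for maximum likelihood, $n^{1/2}(\hat\theta_n-\theta_0)$ is asymptotically normal with mean zero and covariance the inverse Fisher information.*

*Proof.* Let $x_n(s)=S_{G_n,f_\theta}(m+s)-1(s>0)$. We first show that $|x_n|\le b$ for θ near $\theta_0$ and $m$ near $m_g$.

By A4, Markov's inequality and the strong law, there is a nonrandom $M$ such that, almost surely for large $n$,

$$G_n(|\ell_\theta|\ge u)\le Me^{-\beta u}\quad(u\ge0),\qquad v_{f_\theta}(t)\le Me^{-\beta|t|},$$

for all $\theta\in U$. As $\beta>\alpha$, there is a fixed $R$ such that $|x_n(s)|\le b(s)$ whenever $|s|\ge R$, $|m-m_g|\le1$ and $\theta\in U$.

Put $K=K_g(m_g)$ and $\eta=\min\{1,(1-K)b(R)/2\}$. By (2.3), the curves $S_{G_n,f_\theta}$ and $F_g$ differ by at most $\Delta'=\Delta_n+2\tau(f_\theta,g)$. Choose $U_0\subset U$ so small that, for large $n$ and all $\theta\in U_0$,

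$$\Delta'\le\eta,\qquad\omega(\Delta')<\min\{-\Lambda_g(m_g-\eta),\Lambda_g(m_g+\eta)\}.$$

Since $v_g\le1$, for $|s|\le R$ and $|m-m_g|\le\eta$ we have $|x_n(s)|\le Kb(s)+2\eta\le b(s)$.

The cap is therefore inactive, and (2.5) gives

$$\Lambda_{G_n,f_\theta}(m)=m-1-n^{-1}\sum_i\ell_\theta(X_i)\qquad(|m-m_g|\le\eta).$$

By (2.9) and the choice of $U_0$, the left side is negative for all $m\le m_g-\eta$ and positive at $m_g+\eta$. This proves (i).

By Theorem 2·2(ii), A1 and A2, the set $\{\theta:H(G_n,f_\theta)\le H(G_n,g)\}$ shrinks to $\theta_0$, and so eventually lies inside $U_0$. This proves (ii) and consistency. The last assertion is the usual theorem on consistent roots of the likelihood equation (Lehmann, 1983, §6.4). □

### 2·5. Maximum bias in smooth models

Bounded-influence estimators typically have bias of order ε. The next result shows that full efficiency costs at most a logarithmic factor. It uses one more assumption.

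A5: For θ near $\theta_0$, $f_\theta$ vanishes where $g$ does, and for constants $a_1,a_2>0$,

$$|\ell_\theta-\ell_g|\le a_1|\theta-\theta_0|(1+|\ell_g|)\ \text{ on }\{g>0\},\qquad\tau(f_\theta,g)\ge a_2|\theta-\theta_0|.$$

THEOREM 2·4. *Under A2, A3 and A5 there is a constant $M$ with the following property. For all sufficiently small ε and every $P=(1-\epsilon)G+\epsilon Q$, each θ with $H(P,f_\theta)\le H(P,g)$ satisfies $|\theta-\theta_0|\le M\epsilon\log(1/\epsilon)$.*

*Proof.* Here $M$ denotes constants free of ε, $Q$ and θ. Let $m=H(P,f_\theta)$. By (2.12) and (2.15), $K_g(m)\le\rho$ for a fixed $\rho<1$ when ε is small. Rescale so that $m=0$. From $Y=\ell_g(X)+Z$ we then obtain

$$G(|\ell_g|\ge u)\le Me^{-\alpha u}\qquad(u\ge0).\tag{2.16}$$

By Theorem 2·2, A2 and A5, $|\ell_\theta-\ell_g|\le\delta(1+|\ell_g|)$, where δ is a fixed multiple of $|\theta-\theta_0|$ and $\delta^2=O\{\epsilon\log(1/\epsilon)\}$. We may suppose that $\delta>0$.

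Define $R>0$ by $b(R)=2\epsilon/(1-\rho)$, and put $r(t)=2\delta(1+|t|)$ and $t^\pm=t\pm r(t)$. Then $R$ is of order $\log(1/\epsilon)$, $r(R)\to0$, and

$$A_g(t^-)\subset A_{f_\theta}(t)\subset A_g(t^+).$$

With $N(t)=c\,\lambda(t^-\le\ell_g<t^+)$, it follows that

$$|v_{f_\theta}-v_g|\le N,\qquad\Gamma_0\le N,\qquad S_{P,f_\theta}(t)\le S_{P,g}(t^+)+N(t).\tag{2.17}$$

If $|t-\ell_g|\le r(t)$ then $|t-\ell_g|\le4\delta(1+|\ell_g|)$. Fubini's theorem and (2.16) therefore give, for $0\le u\le R$,

$$\int_{|t|>u}N\,dt\le8\delta\int_{|\ell_g|\ge u-1}(1+|\ell_g|)e^{4\delta(1+|\ell_g|)}\,dG\le M\delta(1+u)b(u).\tag{2.18}$$

By (2.10), $\Lambda_{P,f_\theta}(0)-\Lambda_{P,g}(0)\ge0$. We bound the two parts of this integral.

On $|t|\le R$, (2.3) and (2.16) give

$$\Gamma(t)\le(e^{r(R)}-1)G(|\ell_g-t|\le1)=o\{b(t)\}$$

uniformly. Thus $\rho b+\Gamma+\epsilon\le b$, and the cap is inactive for both densities. This range contributes

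$$\int_{-R}^R\{-(1-\epsilon)\Gamma+\epsilon(S_{Q,f_\theta}-S_{Q,g})\}\,dt\le-(1-\epsilon)\int_{-R}^R\Gamma\,dt+\epsilon\{r(R)+M\delta\}.$$

The inequality uses (2.18), and the fact that each $x$ belongs to $A_{f_\theta}(t)\setminus A_g(t)$ for a set of $t\in[-R,R]$ of length at most $r(R)$.

On $|t|>R$, put $k(t)=\Phi_t\{S_{P,g}(t)-1(t>0)\}$. Here $t$ and $t^+$ have the same sign, so by (2.17) the integrand is at most

$$k(t^+)-k(t)+2|b(t^+)-b(t)|+N(t).$$

On each half-line the map $t\mapsto t^+$ is affine with slope $1\pm2\delta$, and moves the endpoint by $r(R)$. Composing a function bounded in modulus by $2b$ with this map changes its integral over the half-line by at most $Mr(R)b(R)$. Apply this to $k$ and to $b$, noting that $b(t^+)-b(t)$ has constant sign on each half-line. With (2.18), this range contributes at most $M\delta R\epsilon$.

Hence $\int_{-R}^R\Gamma\,dt\le M\delta R\epsilon$. Lemma 2·1, (2.17) and (2.18) now give $\tau(f_\theta,g)^2\le M\delta R\epsilon$, and A5 gives $\delta\le MR\epsilon$. □

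### 2·6. A finite-sample bound

No smoothness is needed for a nearly parametric rate. Suppose that the subgraphs of the functions $af$, with $a>0$ and $f$ in the model, form a Vapnik–Chervonenkis class of dimension at most $V$, where $V\ge1$. The usual measurability conditions are assumed.

THEOREM 2·5. *Let $g$ be an α-light member of such a model, and take a sample of size $n\ge2$ from $g$. With probability at least $1-1/n$ the following holds. If $P_n$ is the empirical distribution after at most $\epsilon n$ observations have been replaced arbitrarily, every $f$ in the model with $H(P_n,f)\le H(P_n,g)$ satisfies*

$$\tau(f,g)^2\le M\{Vn^{-1}(\log n)^2+\epsilon\log(2/\epsilon)\},$$

*where $M$ depends only on α and $K_g(m_g)$.*

*Proof.* Put $\zeta=Vn^{-1}\log n$. We may assume that ζ and ε are small, since otherwise the bound is trivial. Let

$$k_t=1_{A_g(t)}-1_{A_f(t)},\qquad\bar k_u=\int_u^{u+1}k_t\,dt.$$

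These are differences of bounded monotone transforms of the functions $af$. Together with the indicators of the level sets and their complements, they form a class whose $L_2$ covering numbers at radius $z\le1$ are at most $(M/z)^{MV}$ under every distribution (van der Vaart & Wellner, 1996, §2.6). Talagrand's (1996) inequality and the moment bound of Giné & Guillou (2001), applied on dyadic shells of $Gk^2$, give the standard estimate

$$|(G_n-G)k|\le M\{(\zeta\,Gk^2)^{1/2}+\zeta\}\tag{2.19}$$

for all $k$ in the class, with probability at least $1-1/n$. We work on this event.

Let $m=H(P_n,f)$. By (2.12) and (2.15), with $\Delta=\epsilon+M\zeta^{1/2}$, we have $K_g(m)\le\rho$ for a fixed $\rho<1$. Rescale so that $m=0$. Then (2.16) holds, and by (2.9) and (2.10),

$$\Lambda_{G_n,g}(0)-\Lambda_{G_n,f}(0)\le2\omega(\epsilon).\tag{2.20}$$

Put $\kappa=(1-\rho)/2$ and $W=\int\min(\Gamma/2,\kappa b)\,dt$. Since $\Gamma_0\le b$, Lemma 2·1 gives $W\ge\kappa\tau(f,g)^2/8$. It remains to bound $W$.

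Where $g>0$ we have $|g-c|\ge g(1-e^{-|t-\ell_g|})$. Consequently

$$Gk_t^2\le M\{\Gamma(t)+b(t)\},\qquad G\bar k_u^2\le3\int_u^{u+1}\Gamma\,dt.\tag{2.21}$$

For the first bound, use (2.16) on $|\ell_g-t|\le1$ and (2.3) elsewhere. For the second, the $t\in[u,u+1]$ with $k_t(x)\ne0$ form an interval of length $a=|\bar k_u(x)|\le1$ on one side of $\ell_g(x)$, and $\int_0^a(1-e^{-z})\,dz\ge a^2/3$.

Fix a small $\eta\le\kappa/2$. Let $R$ be the largest integer for which $b(R)$ exceeds a suitably large multiple of $\zeta/\eta^2$, so that $R\le M\log n$. On $|t|\le R$, (2.16), (2.19) and (2.21) give

$$|S_{G_n,g}-F_g|\le\eta b,\qquad|\Gamma_n-\Gamma|\le\eta(\Gamma+b),$$

where $\Gamma_n=S_{G_n,g}-S_{G_n,f}$. The integrand on the left of (2.20) is therefore at least $\min(\Gamma_n,\kappa b)$.

Divide $[-R,R]$ into unit intervals, and call one *small* if $\Gamma\le\kappa b/4$ throughout it. On a small interval $\Gamma_n\le\kappa b$. By (2.19) and (2.21) for $\bar k_u$, such an interval contributes at least $\frac12\int\Gamma\,dt-M\zeta$. Any other interval contributes at least $\int\{\min(\Gamma/2,\kappa b)-\eta b\}\,dt$.

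We claim that the integral of $b$ over these other intervals is at most $MW$. Suppose that $\Gamma(t_0)>\kappa b(t_0)/4$, and put $c_0=e^{-t_0}$. One of the sets $\{f\le c_0<g\}$ and $\{g\le c_0<f\}$ supplies at least half of $\Gamma(t_0)$. Move $c$ from $c_0$ by at most $\delta c_0$, with $\delta\le1/4$, upwards in the first case and downwards in the second. Points of that set with $|\ell_g-t_0|>1$ keep at least half their contribution to (2.3). The others lose in total at most

$$\delta c_0\,\lambda(|\ell_g-t_0|\le1)\le M\delta\,b(t_0).$$

For a small fixed δ, then, $\Gamma\ge\kappa b(t_0)/32$ on an interval of fixed length adjacent to $t_0$. Choose one $t_0$ in each unit interval that is not small. The resulting intervals overlap at most three times, which proves the claim.

The range $|t|>R$ affects (2.20) and $W$ by at most $M\zeta/\eta^2$. Altogether,

$$(1-M\eta)W\le2\omega(\epsilon)+M\zeta\log n+M\zeta/\eta^2.$$

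Taking η small enough completes the proof. □

## 3. SPECIAL PARAMETRIC FAMILIES: EFFICIENCY, BREAKDOWN AND REGRESSION

### 3·1. Efficiency for particular families

*(a) Densities with integrable powers.* Markov's inequality gives $K_g(EY)\le e^{-1}E\exp(\alpha|Y-EY|)$. If $\int(g^{1+\beta}+g^{1-\beta})\,d\lambda$ is finite for some $\beta\in(0,1)$, this bound tends to $e^{-1}$ as $\alpha\to0$. Such a density is therefore α-light for all small α. The condition concerns $\log g(X)$, and $X$ itself may have polynomial tails.

In a location-scatter family the law of $Y-EY$ is free of the parameter, so one α serves throughout. For example, A1–A5 hold for small α in the multivariate $t$ model with any fixed degrees of freedom. There the level sets are ellipsoids and $|\ell_\theta-\ell_g|\le M|\theta-\theta_0|$ locally.

*(b) Log-concave densities.* Let $g$ be log-concave on $R^p$. The pair $(X,Y)$ has the log-concave density $e^{-y}1\{y>\ell_g(x)\}$, whose negative logarithm at $(X,Y)$ is $Y$. The log density of a log-concave random vector has variance at most the dimension (Fradelizi, Madiman & Wang, 2016). Hence the standard deviation $\sigma_Y$ of $Y$ is at most $(p+1)^{1/2}$.

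The variable $Y$ is itself log-concave, so $\mathrm{pr}(|Y-EY|>u\sigma_Y)\le e^{1-u}$ (Lovász & Vempala, 2007, Lemma 5.17). It follows that $K_g(EY)\le\exp(\alpha\sigma_Y-1)$. Thus A3 holds when $\alpha<1/\sigma_Y$, and in particular when $\alpha<(p+1)^{-1/2}$.

*(c) Multivariate normal.* For $N_p(\mu,\Sigma)$, put $u=t-\frac12\log\det(2\pi\Sigma)$. The sample curve vanishes for $u\le0$, and otherwise is

$$S_{G_n,f}(t)=\frac1n\sum_i1\{(X_i-\mu)^T\Sigma^{-1}(X_i-\mu)<2u\}-\frac{u^{p/2}e^{-u}}{(p/2)!}.$$

Here $Y$ is a shifted gamma variable with variance $1+p/2$. The level sets are ellipsoids, and $\ell_\theta-\ell_g$ is a quadratic with coefficients of order $|\theta-\theta_0|$. So A1–A5 hold, and μ and Σ are estimated with full efficiency, whenever $\alpha<(1+p/2)^{-1/2}$.

A bound on $\tau(f,g)$ below one confines $(\mu,\Sigma)$ to a compact set. Theorem 2·2 therefore gives breakdown point one half in the usual sense, in every dimension. Table 1 makes the comparison for $p=1$.

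Table 1: *Asymptotic efficiency and breakdown point in the normal location-scale model. Values for $d_\alpha$ are from Basu et al. (1998).*

| Divergence | Efficiency for μ | Efficiency for σ | Breakdown point |
|---|---|---|---|
| $d_{0.10}$ | 0.988 | 0.976 | 0.087 |
| $d_{0.25}$ | 0.941 | 0.888 | 0.179 |
| $d_{0.50}$ | 0.838 | 0.731 | 0.272 |
| $d_{1.00}$ | 0.650 | 0.541 | 0.354 |
| $D_\alpha$, any $0<\alpha\le0.8$ | 1 | 1 | 0.5 |

### 3·2. Breakdown in finite samples

As in the theory of trimmed likelihood (Müller & Neykov, 2003), call a sample *$d$-full* if the following holds. For any $d$ of its points and any $c>0$, the set of θ giving all $d$ points density above $c$ is relatively compact in Ω.

THEOREM 3·1. *Suppose that a sample of size $n$ is $d$-full, and that some model density $f_0$ is positive at all its points. Let $k<n/2-d+1$. Then there is a compact subset of Ω that contains every minimiser of the criterion, however $k$ of the points are replaced.*

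*Proof.* For any altered empirical distribution $P$, $S_{P,f_0}\ge S_{G_n,f_0}-k/n$. The right side tends to $1-k/n>1/2$ as $t\to\infty$. Hence $H(P,f_0)\le m_1$ for a fixed $m_1$.

Suppose that minimisers $\theta_j$ for altered samples $P_j$ leave every compact set. For each $t$, eventually at most $d-1$ original points lie in $A_{f_{\theta_j}}(t)$. As in the proof of Theorem 2·2(i),

$$\limsup_j\sup_{m\le m_1}\Lambda_{P_j,f_{\theta_j}}(m)\le L\{(k+d-1)/n\}<0.$$

This contradicts $H(P_j,f_{\theta_j})\le m_1$. □

The normal likelihood of $p+1$ affinely independent points has compact upper level sets. A sample in general position is therefore $(p+1)$-full, and the estimator withstands any $k<n/2-p$ replacements.

### 3·3. Linear regression

Consider $y=x^T\gamma+\sigma z$, with $q$ coefficients and standard normal errors $z$. Take λ to be the product of the covariate distribution and Lebesgue measure, so that $f_\theta$ is the conditional density of $y$. The function $v_{f_\theta}$ does not involve the covariate distribution. The criterion is that of §3·1(c) with $p=1$, applied to the residuals.

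If the covariates are bounded with nonsingular second moment matrix, A1–A4 hold for $\alpha\le0.8$. The estimate of γ is then eventually the least squares estimate. If every $q+1$ of the vectors $(x_i,y_i)$ are linearly independent, the sample is $(q+1)$-full. The estimator then withstands any $k<n/2-q$ replacements, including leverage points.

## 4. THE LIMITS OF EFFICIENCY WITHOUT SMOOTHING

Could a different non-kernel divergence dispense with conditions such as A3? We show that it could not, subject to smoothness.

A step density on the real line is positive and constant on each of finitely many bounded intervals, called cells, and zero elsewhere. Consider a criterion $C(P,f)$ with values in $(-\infty,\infty]$, defined when $f$ and the density of $P$ are step densities. Put $h(g)=C(G,g)$ and assume the following.

B1: The value $C(P,f)$ depends on $P$ only through the distribution of $f(X)$.

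B2: The value $h(g)$ is finite and $D(g,f)=C(G,f)-h(g)\ge0$. For fixed cells, if $g$ and $f$ have cell probabilities $\pi+x$ and $\pi+y$, with all $\pi_i>0$, then

$$D(g,f)=\tfrac12(x-y)^TJ_\pi(x-y)+o(|x|^2+|y|^2),$$

where $J_\pi$ is positive definite on vectors summing to zero.

B3: Each $g$ has a continuous function $w_g$ such that, as $g'\to g$ on fixed cells,

$$h(g')-h(g)=-\int w_g(F_{g'}-F_g)\,dt+o\Big(\int|F_{g'}-F_g|\,dt\Big).$$

For each $t$, $w_g(t)$ is continuous in the heights and lengths of the cells, including when a length tends to zero.

Assumption B1 expresses the absence of smoothing, and the expansions are differentiability conditions. They hold for $d_\alpha$, with $w_g(t)=(1+\alpha)e^{-\alpha t}$. The criterion need not be linear in $P$, nor a function of finitely many averages.

In the model with cell probabilities $\pi+\theta u$, data with cell frequencies $\pi+x$ give the local estimate $u^TJ_\pi x/u^TJ_\pi u$ to first order. Maximum likelihood gives the same expression with $I_\pi=\mathrm{diag}(1/\pi_i)$ in place of $J_\pi$. By uniqueness in the Gauss–Markov theorem, the asymptotic variances agree only if these two linear forms agree.

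We call $C$ *fully efficient* at $g$ if they agree for every $u$ summing to zero and every division of $g$ into cells. This is equivalent to $J_\pi=\kappa I_\pi$ on vectors summing to zero, for some $\kappa>0$.

THEOREM 4·1. *Suppose that $C$ satisfies B1–B3 and is fully efficient at every step density. Let $g_0$ be uniform on $[0,1]$. For every $\epsilon\in(0,1/2)$ and $\eta>0$ there are a contamination $P=(1-\epsilon)G_0+\epsilon Q$ and a step density $f$ such that*

$$C(P,f)<C(P,g_0),\qquad\tau(f,g_0)>1-\eta.$$

*Proof.* We first show that $h$ increases along paths of increasing Shannon entropy, $\mathcal E(g)=\int\ell_g\,dG$. By (2.2),

$$\int(F_{g'}-F_g)\,dt=\mathcal E(g)-\mathcal E(g').\tag{4.1}$$

Let $g$ have heights $e^{-t_i}$ and cell probabilities $\pi_i$. Halve every cell, and let κ be the constant for the resulting division. Form $g_\delta$ by multiplying the heights on the two halves of cell $i$ by $1+\delta$ and $1-\delta$. The law of $g(X)$ is the same under $G_\delta$ as under $G$. Hence B1 and B2 give

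$$h(g)-h(g_\delta)=D(g_\delta,g)=\tfrac12\kappa\pi_i\delta^2+o(\delta^2).$$

By convexity $F_{g_\delta}-F_g\ge0$. This difference is supported within $O(\delta)$ of $t_i$, and by (4.1) its integral is $\frac12\pi_i\delta^2+o(\delta^2)$. Comparison with B3 shows that $w_g(t_i)=\kappa$ for every $i$.

Now let $t$ be arbitrary. Add a short cell of height $e^{-t}$, shortening the other cells in proportion to keep total mass one. The preceding argument shows that the new density has equal weights at $t$ and $t_1$. Letting the new cell shrink gives $w_g(t)=\kappa$.

Thus $w_g$ is a positive constant. By B3 and (4.1), for fixed cells $h$ is differentiable in the cell probabilities, and

$$\nabla h=\kappa(g)\nabla\mathcal E,\qquad\kappa(g)>0.\tag{4.2}$$

Take disjoint intervals $I_1=[0,1]$, $I_2$ of length $R$, and $I_3$ of length $e^R$. Define three distributions as follows.

- The contamination $Q$ puts mass $1/2$ uniformly on each of $I_2$ and $I_3$.
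- The density $f$ puts mass $1-\epsilon/2$ uniformly on $I_1\cup I_2$, and mass $\epsilon/2$ uniformly on $I_3$.
- The density $g_1$ puts mass $1-\epsilon$ uniformly on $I_1$, and mass ε uniformly on $I_2\cup I_3$.

The law of $f(X)$ is the same under $P$ as under $f$. The law of $g_0(X)$ is the same under $P$ as under $g_1$. Therefore

$$C(P,f)=h(f),\qquad C(P,g_0)=C(G_1,g_0)\ge h(g_1).\tag{4.3}$$

Describe a density on these three cells by the probability $z$ of $I_3$ and the entropy $k$ of its conditional density on $I_1\cup I_2$. Then

$$\mathcal E=-z\log z-(1-z)\log(1-z)+zR+(1-z)k.$$

As the conditional probability of $I_1$ rises from $1/(1+R)$ to one, $k$ falls strictly from $\log(1+R)$ to zero. We can therefore join $f$ to $g_1$ by a path of positive densities on these cells, indexed by $[0,1]$, along which $z$ and $k$ are linear. The path is continuous, and differentiable in its interior.

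For large $R$, $z$ rises from $\epsilon/2$ to a value between $3\epsilon/4$ and ε. The derivative of $\mathcal E$ along the path is then at least

$$\tfrac14\epsilon\{R-\log(1+R)\}-\log(1+R)>0.$$

By (4.2), $h(f)<h(g_1)$, and (4.3) gives $C(P,f)<C(P,g_0)$. Finally, $\tau(f,g_0)\ge1-1/(1+R)$. □

## 5. CONCLUDING REMARKS

Avoiding density estimation does not force a choice between efficiency and breakdown. The capped divergence has breakdown point one half for every α, and under A1–A4 it loses no asymptotic efficiency. The role of α is to fix the class of densities at which full efficiency is guaranteed. It can be chosen before the data are seen, from the model distribution of $Y$, and Theorem 2·2(iii) favours a value near the largest for which A3 holds. Theorem 4·1 shows that no smooth non-kernel divergence can extend this class to all densities and keep a positive breakdown point everywhere.

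Several questions remain. We have not derived the limiting distribution when A3 fails, or shown that the logarithms in Theorems 2·4 and 2·5 are needed. The criterion requires the volumes of level sets, which are explicit for the elliptical and regression models above but not in general. It is also nonconvex, and we have studied neither algorithms for its global minimisation nor its numerical performance in small samples.
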